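\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\allowdisplaybreaks[1]
\newcommand{\RR}{{\cal R}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\head}[1]{\vspace*{0.04in}\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of Global Stabilization for a Class of Triangular Systems with Time-Delayed Input Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of a theorem of Krishnamurthy and Khorrami on global adaptive output-feedback regulation of triangular systems with delayed input unmodeled dynamics. The assumptions are theirs: the first and last states are measured, the uncertain terms grow linearly in the states other than the first, the upper diagonal terms satisfy positivity and dominance conditions, the input map is strongly increasing in the control and obeys known growth bounds, the input dynamics is input-to-state stable, and the rate of the delay has a known bound below one. The controller structure and the conclusion are also theirs. The simplification comes from weighting the entire input subsystem by the second dynamic gain. The nominal design then becomes independent of the input dynamics and the delay, and two dissipation inequalities suffice.
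\end{abstract}

\section{Introduction}
\noindent This paper concerns systems of the form
\begin{align}
\dot x_i&=\phi_{(i,i+1)}(x_1)x_{i+1}+\phi_i(t,x),\quad 1\le i\le n-1\nonumber\\
\dot x_n&=\mu(t,x,\psi,u)\nonumber\\
\dot\psi&=q_\psi(t,x,\psi,u,x_\Delta,\psi_\Delta,u_\Delta)\ ;\quad y=[x_1,x_n]^T
\label{sys}
\end{align}
with $n\ge2$, scalar control $u$, and measured output $y$. The vector $x\in\RR^n$ is the state of the nominal system, and $\psi\in\RR^{n_\psi}$ is the state of the input unmodeled dynamics. For any signal $v$, the symbol $v_\Delta$ stands for $v(t-\Delta(t))$, where $\Delta(t)\ge0$ is an unknown delay. All functions in \eqref{sys} are continuous, and only the $\phi_{(i,i+1)}$ are known. The aim is to drive $x$ and $\psi$ to zero from every admissible initial condition.

Krishnamurthy and Khorrami achieved this in \cite{KK17} under Assumptions A1--A6 below. Their controller builds on dynamic high-gain scaling \cite{Pra03,KK04f} and on their designs with two gains, $r$ and $r_u$, for uncertain input dynamics \cite{KK13a,KK14b,KK15a}. In particular, \cite{KK15a} treats the delay-free case, and \cite{KK14b} adds robustness to a given nominal controller. The later matrix pencil method \cite{KK22} lightens the algebra of dynamic scaling for strict-feedback systems without input dynamics, delay, or unknown parameter. We know of no later proof of the theorem of \cite{KK17}, so we compare with the original.

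In \cite{KK17}, the Lyapunov functions of $\psi$ and of the input mismatch are divided by powers of $r$. The nominal controller must then absorb the resulting cross terms, so the power of $r$ in every term has to be tracked. This leads to a logarithmic Lyapunov term, a delay integral with eight summands, and a nominal design that depends on the bounds for $\mu$, $\psi$, and $\dot\Delta$.

Here, everything belonging to the input subsystem is collected in one functional, which is divided by $\sqrt{r_u}$. Two observations make this possible. First, the growth that occurs while $r_u$ is too small has relative rate at most a constant times $\dot r_u/r_u^2$, which is always integrable. Second, monotonicity of $\mu$ bounds $u$ without any bound on $r_u$, and this in turn keeps the weight $1/\sqrt{r_u}$ away from zero. Consequently, \emph{any} continuous bound in terms of the available signals other than $r_u$ is good enough for the cross terms, and no powers need to be matched.

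\section{Notations and Assumptions}
\noindent{\bf Notations:} The Euclidean norm is $|\cdot|$, the identity matrix is $I$, and $e_i$ is the $i$th coordinate vector. Matrix inequalities refer to symmetric matrices. We write $s_+=\max(s,0)$ and $\ell_i=\theta|x_1|+\sum_{j=2}^i|x_j|$, where $\theta$ is an unknown constant. Enlarging $\theta$ preserves the assumptions, so one value $\theta\ge1$ is used in all of them.

We spell out the regularity conventions implicit in \cite{KK17}. The function $\mu$ is $C^1$, known bounding functions are continuous and nonnegative, and the Lyapunov function in A5 is $C^1$, positive definite, and radially unbounded. Initial data include continuous histories of $x,\psi,u$ on $[-\Delta(0),0]$, with a jump of $u$ allowed at $t=0$. Differential inequalities hold almost everywhere. The initial value $\psi(0)$ lies in a given set $S_\psi$, and $\ol S_\psi$ is the set of values that $\psi$ can then reach. Unless stated otherwise, the assumptions hold for all $t\ge0$, $x$, $u$, $\psi\in\ol S_\psi$, and all delayed arguments.

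\head{Assumption A1:} $\phi_{(i,i+1)}(x_1)\ge\sigma$ for $1\le i\le n-1$, where $\sigma>0$ is a constant.

\head{Assumption A2:} $|\phi_i(t,x)|\le\Gamma(x_1)\ell_i$ for $1\le i\le n-1$, where $\Gamma$ is known.

\head{Assumption A3:} For $3\le i\le n-1$, there are positive constants with $\ol\rho_i\le\phi_{(i,i+1)}(x_1)/\phi_{(i-1,i)}(x_1)\le\ul\rho_i$.

\head{Assumption A4:} The input map satisfies\footnote{The further requirement in \cite{KK17} that $|\mu|\to\infty$ as $|u|\to\infty$ follows from (a).}
\begin{align*}
\text{(a)}\ \ &\partial\mu/\partial u\ge\ul\mu>0\qquad\quad
\text{(b)}\ \ |\mu|\le\ol\mu(y,u)\\
\text{(c)}\ \ &|(\partial\mu/\partial\psi)q_\psi|\le\ol\mu_1(y,u)(b+b_\Delta)\\
\text{(d)}\ \ &|\partial\mu/\partial t|\le\tilde\mu_1(y,u)[\ell_n+\tilde\mu_{1\psi}(\psi)]\\
\text{(e)}\ \ &|\partial\mu/\partial x|\le\ol\mu_2(y,u)+\ol\mu_{2\psi}(\psi)
\end{align*}
with $b=\ol\mu_{1a}(x_1)\ell_n+\ol\mu_{1\psi}(\psi)$. The constant $\ul\mu$ and the functions $\ol\mu,\ol\mu_1,\ol\mu_{1a},\tilde\mu_1,\ol\mu_2$ are known. The three functions of $\psi$ are nonnegative and may be unknown.

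\head{Assumption A5:} There is a Lyapunov function $V_\psi(\psi)$ with
\begin{align*}
(\partial V_\psi/\partial\psi)q_\psi&\le-\alpha_\psi(|\psi|)+h+h_\Delta\\
h&=\Gamma_2(x_1)\Big[\theta x_1^2+\sum_{j=2}^nx_j^2+\gamma_s(y,u)\Big]
\end{align*}
and $\gamma_s(y,u)\le\ol\gamma_s(x_1)\mu^2$. Moreover, for all $\psi\in\RR^{n_\psi}$,
\[
\ul V_\psi V_\psi\le\alpha_\psi(|\psi|)\ ;\quad
\ol\mu_{1\psi}^2+\tilde\mu_{1\psi}^2+\ol\mu_{2\psi}^2\le\ol k_\psi\alpha_\psi(|\psi|).
\]
The functions $\Gamma_2,\gamma_s,\ol\gamma_s$, the class ${\cal K}_\infty$ function $\alpha_\psi$, and the positive constants $\ul V_\psi,\ol k_\psi$ are known.

\head{Assumption A6:} $\Delta$ is bounded, and $|\dot\Delta|\le\ol\Delta<1$ for a known constant $\ol\Delta$.

\head{Theorem 1} (\cite[Theorem 1]{KK17}){\bf :} Let A1--A6 hold. For $2\le i\le n$, put
\[
f_i(x_1)=\int_0^{x_1}\!\frac{g_i(s)}{\phi_{(1,2)}(s)}\,ds\ ;\quad \xi_i=\hat x_i+r^{i-1}f_i(x_1),
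\]
and consider the controller
\begin{align}
\dot{\hat x}_i&=\phi_{(i,i+1)}\xi_{i+1}-r^{i-1}g_i\xi_2-(i-1)\dot r r^{i-2}f_i,\ \ i<n\nonumber\\
\dot{\hat x}_n&=\tilde u-r^{n-1}g_n\xi_2-(n-1)\dot r r^{n-2}f_n\label{obs}\\
\varpi_2&=(\xi_2+\vartheta)/r\ ;\quad \varpi_i=\xi_i/r^{i-1},\ \ 3\le i\le n\\
\vartheta&=\hat\theta x_1\vartheta_1(x_1)\ ;\quad \tilde u=-r^n\sum_{i=2}^nk_i(x_1)\varpi_i\\
\dot\zeta&=\dot r_ux_n+r_u\tilde u\ ;\quad u=\zeta-r_ux_n\label{ulaw}\\
\dot r&=\lambda(R-r)\Omega\ ;\quad \dot r_u=\lambda(R_u-r_u)\Omega_u\\
\dot{\hat\theta}&=\ol Q_\theta(x_1).
\end{align}
Here $\varpi=[\varpi_2,\ldots,\varpi_n]^T$, $R$ is a function of $(x_1,\hat\theta,\dot{\hat\theta})$, and $R_u$ is a function of $(y,u,r,\dot r,\hat\theta,\dot{\hat\theta},\varpi)$. The function $\Omega$ has the arguments of $R$ together with $r$, and $\Omega_u$ has those of $R_u$ together with $r_u$.

There exist a constant $a_\theta>0$, continuous functions $g_i,k_i$, and nonnegative continuous functions $\vartheta_1,\lambda,R,\Omega,R_u,\Omega_u,\ol Q_\theta$ with the following property. For all initial data with $\psi(0)\in S_\psi$, $r(0)\ge1$, $r_u(0)\ge1$, and $\hat\theta(0)\ge a_\theta$, the closed-loop signals $x,\psi,\hat x,\zeta,r,r_u,\hat\theta,u$ exist and are bounded on $[0,\infty)$, and $x,\psi,\hat x$ tend to zero as $t\to\infty$.

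\head{Remark 1:} Several ingredients of the proof are borrowed. The scaled variables and the use of the mismatch $\mu-\tilde u$ are as in \cite{KK17}, and the nominal Lyapunov function is the usual one of dual scaling \cite{KK04f,KK22}. Our law for $r$ is a truncated Riccati law, as in \cite{KK22}; the Riccati form goes back to \cite{Pra03}. Lemma~1 is a version of the coupled Lyapunov inequalities of \cite{KK04f,KK06g}. We prove it directly, using Finsler's compactness argument and an induction of the kind familiar from high-gain observers \cite{GK01}. The delay is handled by a standard Lyapunov--Krasovskii integral. Dynamic weighting of Lyapunov functions is studied in general in \cite{PCA13}, and bounded decreasing factors, like our $e^{C/r_u}$, multiply individual terms in \cite{KK17}. What is contributed here is the weighting by $1/\sqrt{r_u}$, with the two observations in Section~I that justify it. $\diamond$

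\section{Control Design and Stability Analysis}
\noindent Fix any $a_\theta>0$ and take
\begin{equation}
\lambda(s)=s_+\ ;\quad\Omega=r\ ;\quad\Omega_u=rr_u^2.\label{laws}
\end{equation}
Then $r$, $r_u$, and $\hat\theta$ are nondecreasing, and $r,r_u\ge1$. The other functions are chosen below, each in terms of known data and earlier choices.

\head{Choice of the gains $g_i$ and $k_i$:} Let $m=n-1$. For a compact interval $J\subset(0,\infty)$, let ${\cal A}$ be the compact set of $m\times m$ matrices with entries $A_{i,i+1}\in J$ and zeros elsewhere.

\head{Lemma 1:} Let $D>0$ be diagonal of size $m$, and let $\ol D=\mathrm{diag}(D,D)$. There exist $g,k\in\RR^m$ and $P>0$ such that
\begin{equation}
PF+F^TP\le-5I\ ;\quad P\ol D+\ol DP\ge I\label{lmi}
\end{equation}
for all $A\in{\cal A}$, where
\[
F=\begin{bmatrix}A-ge_1^T&0\\-ge_1^T&A-e_mk^T\end{bmatrix}.
\]

\noindent{\bf Proof:} We first find $Y>0$ and $\kappa>0$ such that $YD+DY>0$ and
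\begin{equation}
v^TYAv<\kappa v_1^2\quad\text{for all }v\ne0,\ A\in{\cal A}.\label{claim}
\end{equation}
For $m=1$, take $Y=\kappa=1$. For $m>1$, let $v',A',D'$ be obtained by deleting the first coordinate, and let $Y',\kappa'$ be given by induction. Define $Y$ by
\[
v^TYv=av_1^2-2\beta v_1v_2+v'^TY'v'\ ;\quad\beta=\kappa'/\min J.
\]
The constant $a$ affects only the $(1,1)$ entries of $Y$ and $YD+DY$, and their trailing blocks are positive definite. Hence both matrices are positive definite for large $a$. Fix such an $a$. If $v_1=0$ and $v\ne0$, then
\[
v^TYAv=v'^TY'A'v'-\beta A_{1,2}v_2^2<0.
\]
This implies \eqref{claim} for large $\kappa$. Otherwise, pairs $(v,A)$ with $|v|=1$ that violate \eqref{claim} would accumulate, as $\kappa\to\infty$, at a pair with $v_1=0$ and $v^TYAv\ge0$.

With $P_o=Y$ and $g=\kappa Y^{-1}e_1$, \eqref{claim} reads $v^TP_o(A-ge_1^T)v<0$. Next, reversing the coordinates turns $A^T$ into a member of ${\cal A}$ and keeps $D$ diagonal. So there are also $Z>0$ and $\tilde\kappa>0$ with $ZD+DZ>0$ and $v^TZA^Tv<\tilde\kappa v_m^2$ for $v\neq0$. Put $P_c=Z^{-1}$ and $k=\tilde\kappa P_ce_m$. Then $P_cD+DP_c>0$, and substituting $v=P_cw$ gives $w^TP_c(A-e_mk^T)w<0$ for $w\ne0$.

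By compactness, there is $\delta>0$ such that, for all $A\in{\cal A}$ and $c_0>0$, the quadratic form of $\mathrm{diag}(c_0P_o,P_c)F$ at $(v,w)$ is at most
\[
-c_0\delta|v|^2-\delta|w|^2+|P_cg||v||w|.
\]
This is negative definite for large $c_0$. A large multiple of $\mathrm{diag}(c_0P_o,P_c)$ then satisfies \eqref{lmi}. $\diamond$

\vspace*{0.04in}
Choose a smooth $\varphi(x_1)$ with $\phi_{(2,3)}/\sigma\le\varphi\le2\phi_{(2,3)}/\sigma$, or $\varphi=1$ if $n=2$. By A1 and A3, $\varphi\ge1$, and the ratios $\phi_{(i,i+1)}/\varphi$, $2\le i\le n-1$, stay in a compact interval $J\subset(0,\infty)$. From now on, $A\in{\cal A}$ has these ratios on its upper diagonal. Apply Lemma~1 with $D=\mathrm{diag}(\frac12,\frac32,\ldots,n-\frac32)$, let $p=\lambda_{max}(P)$, and set
\[
[g_2,\ldots,g_n]^T=\varphi g\ ;\quad[k_2,\ldots,k_n]^T=\varphi k.
\]

\head{Scaled state $z$ and its dynamics:} Let $\epsilon$ have entries $\epsilon_i=(\xi_i-x_i)/r^{i-1}$, $2\le i\le n$, and define
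\[
z=r\begin{bmatrix}\epsilon\\\varpi\end{bmatrix}\ ;\quad E=|z|^2+\theta^2x_1^2\ ;\quad u_d=\mu-\tilde u.
\]
Subtracting $\epsilon_i$ from $\varpi_i$ shows that
\begin{equation}
|x_2+\vartheta|\le2|z|\ ;\quad|x_i|\le2r^{i-2}|z|,\ \ 3\le i\le n.\label{xz}
\end{equation}
By \eqref{obs},
\[
\dot\xi_i=\phi_{(i,i+1)}\xi_{i+1}-r^{i-1}g_i\big[\xi_2-x_2-\phi_1/\phi_{(1,2)}\big],
\]
with the first term replaced by $\tilde u$ when $i=n$. Therefore
\begin{equation}
\dot z=r\varphi Fz-\frac{\dot r}{r}\Big(\ol D-\frac I2\Big)z+rw_0+w_1-\frac{u_d}{r^{n-2}}\begin{bmatrix}e_m\\0\end{bmatrix}.\label{zdot}
\end{equation}
Here $w_0=(\varphi\phi_1/\phi_{(1,2)})[g^T,g^T]^T$. The upper half of $w_1$ has entries $-\phi_i/r^{i-2}$, $2\le i\le n-1$, followed by zero, and its lower half is $\dot\vartheta e_1$. From A2, \eqref{xz}, and $r\ge1$,
\begin{align*}
|\phi_i|/r^{i-2}&\le\Gamma\,(\theta|x_1|+|\vartheta|+2n|z|)\\
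|\dot x_1|&\le\phi_{(1,2)}(2|z|+|\vartheta|)+\Gamma\theta|x_1|.
\end{align*}
Also, $\dot\vartheta=\hat\theta(x_1\vartheta_1)'\dot x_1+\ol Q_\theta\vartheta_1x_1$. Thus, once a smooth $\vartheta_1$ and a continuous $\ol Q_\theta$ are fixed, there is a known continuous function $M$ with
\begin{equation}
|w_1|\le M(x_1,\hat\theta)\sqrt E.\label{M}
\end{equation}

\head{Design of $\vartheta_1$, $\ol Q_\theta$, and $R$; the nominal inequality:} Let $N(x_1)=\phi_{(1,2)}+2p|g|\varphi\Gamma/\phi_{(1,2)}$. Choose a smooth $\vartheta_1$ with $\phi_{(1,2)}\vartheta_1\ge N^2+\Gamma+2$, and set
\begin{equation}
\ol Q_\theta=\phi_{(1,2)}\vartheta_1x_1^2\ ;\quad R=p^2M^2.\label{QR}
\end{equation}
Define
\[
V=\frac12x_1^2+\frac1rz^TPz+\frac12(\hat\theta-\theta^2)^2.
\]
We have $x_1\dot x_1=\phi_{(1,2)}x_1(x_2+\vartheta)+x_1\phi_1-\hat\theta\ol Q_\theta$. Together with \eqref{lmi}--\eqref{M}, this gives
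\begin{align*}
\dot V\le{}&-\Big(5+\frac{\dot r}{r^2}\Big)|z|^2-\theta^2\ol Q_\theta+\theta\Gamma x_1^2\\
&+2N\theta|x_1||z|+\frac{2pM}{r}|z|\sqrt E+2p|z||u_d|.
\end{align*}
The three terms on the second line are at most
\[
|z|^2+N^2\theta^2x_1^2,\qquad E+\frac Rr|z|^2,\qquad|z|^2+p^2u_d^2,
\]
respectively. Since $\dot r=r(R-r)_+$, we have $R/r\le1+\dot r/r^2$. Hence
\begin{equation}
\dot V\le-E+p^2u_d^2.\label{Vdot}
\end{equation}

\head{Mismatch $u_d$ and the inequality for the input subsystem:} Let $\omega=(E+u_d^2)^{1/2}$. For nonnegative signals on $t\geq0$, write $v\lesssim w$ if $v\le G(y,u,r,\hat\theta,\varpi)\,w$ for a continuous function $G$ determined by the known data and the choices made so far. In particular, $G$ does not depend on $\theta$, on $r_u$, or on the function $R_u$, which is still to be chosen. Note that $\dot r\lesssim1$.

By \eqref{xz} and $\tilde u=-r^{n-1}\varphi k^T(r\varpi)$, each of $\ell_n$, $|\tilde u|$, and $|\mu|=|\tilde u+u_d|$ is $\lesssim\omega$. Then \eqref{sys}, A2, \eqref{zdot}, and \eqref{M} give
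\begin{equation}
|\dot x|+|\dot z|\lesssim\omega.\label{rates}
\end{equation}
The vector $r\varpi$ is the lower half of $z$, and it satisfies both $|r\varpi|\le\omega$ and $|r\varpi|\lesssim1$. The product rule therefore gives $|\dot{\tilde u}|\lesssim\omega$. By A4(b), the mismatch also has two bounds:
\begin{equation}
|u_d|\le\omega\ ;\quad|u_d|\le\ol\mu(y,u)+|\tilde u|\lesssim1.\label{two}
\end{equation}

All quantities that occur with a delay are dominated by a single signal. With $L=4/(1-\ol\Delta)\geq4$, define
\[
\eta=h+\ol\mu_{1a}^2(x_1)\ell_n^2+\alpha_\psi(|\psi|)/L.
\]
This involves only $x,\psi,u$, so it is also defined on the initial interval. Since $\gamma_s\le\ol\gamma_s\mu^2$,
\begin{equation}
h\le L\eta-\alpha_\psi(|\psi|)\lesssim\omega^2.\label{eta}
\end{equation}
By A5, each of $b,\tilde\mu_{1\psi},\ol\mu_{2\psi}$ is at most a known constant times $\sqrt\eta$, on the initial interval as well.

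From \eqref{ulaw}, $\dot u=-r_uu_d$. Consequently,
\begin{align*}
\dot u_d&=-r_u\frac{\partial\mu}{\partial u}u_d+\chi\\
\chi&=\frac{\partial\mu}{\partial t}+\frac{\partial\mu}{\partial\psi}q_\psi+\frac{\partial\mu}{\partial x}\dot x-\dot{\tilde u}.
\end{align*}
By A4(c)--(e) and \eqref{rates},
\[
|\chi|\lesssim\omega+\sqrt\eta+\sqrt{\eta_\Delta}+\omega\sqrt\eta.
\]
Multiply by $|u_d|$, using the first bound in \eqref{two} on the first three terms and the second bound on the last. This gives $|u_d\chi|\lesssim\omega(\omega+\sqrt\eta+\sqrt{\eta_\Delta})$. Let $c=(1+p^2)/(2\ul\mu)$. By A4(a) and Young's inequality,
\[
\frac{d}{dt}(cu_d^2)\le-(1+p^2)r_uu_d^2+H_1\omega^2+\eta+\eta_\Delta
\]
with $H_1\lesssim1$. Now define
\[
U=cu_d^2+V_\psi(\psi)+\frac L2\int_{t-\Delta}^t\eta(s)\,ds.
\]
By A5, $\dot V_\psi\le-\alpha_\psi+\eta+\eta_\Delta$. By A6, the derivative of the last term of $U$ is at most $\frac L2\eta-2\eta_\Delta$. In the sum, the delayed terms cancel, and $(2+\frac L2)\eta-\alpha_\psi\le L\eta-\alpha_\psi$. By \eqref{eta}, there is thus a known continuous function $H(y,u,r,\hat\theta,\varpi)\ge0$ with
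\begin{equation}
\dot U\le-(1+p^2)r_uu_d^2+H\omega^2.\label{Udot}
\end{equation}

\head{Design of $R_u$ and the composite Lyapunov functional:} Set
\begin{equation}
R_u=4H^2\ ;\quad W=V+\frac{U}{\sqrt{r_u}}.\label{W}
\end{equation}
The controller is now fully specified. Since $r_u\ge1$ and $\dot r_u\ge0$, \eqref{Vdot} and \eqref{Udot} yield
\[
\dot W\le\Big(\frac{H}{\sqrt{r_u}}-1\Big)\omega^2\le-\frac{\omega^2}{2}+\frac{(R_u-r_u)_+}{\sqrt{r_u}}\,\omega^2.
\]
The second step uses $2H-\sqrt{r_u}=(R_u-r_u)/(2H+\sqrt{r_u})$. The definitions of $V$ and $U$ give $\omega^2\le Cr\sqrt{r_u}\,W$, where
\[
C=\max\{2\theta^2,\ 1/\lambda_{min}(P),\ 1/c\}
\]
is a constant used only in the analysis. By \eqref{laws}, $r(R_u-r_u)_+=\dot r_u/r_u^2$. Thus $\dot W\le-\frac12\omega^2+C(\dot r_u/r_u^2)W$, and so
\begin{equation}
\frac{d}{dt}\Big(e^{C/r_u}\,W\Big)\le-\frac12\omega^2.\label{main}
\end{equation}

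\head{Boundedness and convergence of the closed-loop signals:} Take a solution with maximal interval of existence $[0,t_f)$. By \eqref{main}, $W$ is bounded and $\int_0^{t_f}\omega^2dt<\infty$.

Since $V\le W$, the signals $x_1$ and $\hat\theta$ are bounded, and hence so is $R$. As $\dot r=0$ whenever $r\ge R$, the gain $r$ is bounded. The bound on $V$ now bounds $z$, and with it $x$, $\hat x$, $\varpi$, and $\tilde u$.

Next, $\dot u=-r_u(\mu-\tilde u)$ and A4(a),(b) imply
\[
u\dot u\le-r_u|u|\big(\ul\mu|u|-\ol\mu(y,0)-|\tilde u|\big).
\]
So $|u|$ decreases whenever it exceeds the finite number $\sup_t(\ol\mu(y,0)+|\tilde u|)/\ul\mu$, whatever the value of $r_u$. Hence $u$ is bounded. All arguments of $H$ are now bounded, so $R_u$ is bounded, and $r_u$ is bounded for the same reason as $r$. It follows that $U\le\sqrt{r_u}\,W$ is bounded, and therefore so are $\psi$ and $\zeta=u+r_ux_n$. The entire state is bounded, so $t_f=\infty$.

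The signals $x_1$ and $z$ are square integrable, and their derivatives are bounded by \eqref{rates}. They therefore tend to zero (Barbalat's lemma). Then $\vartheta$, $x$, $\xi_i$, and $\hat x_i=\xi_i-r^{i-1}f_i(x_1)$ tend to zero as well. Finally, $h$ is integrable by \eqref{eta}, and A6 gives
\[
\int_0^\infty h_\Delta\,dt\le\frac{1}{1-\ol\Delta}\int_{-\Delta(0)}^\infty h\,dt<\infty.
\]
The inequality $\dot V_\psi\le-\ul V_\psi V_\psi+h+h_\Delta$ from A5 thus has an integrable forcing term. Hence $V_\psi\to0$ and $\psi\to0$. This proves Theorem~1. $\diamond$

\head{Remark 2:} The choices of $g_i,k_i,\vartheta_1,\ol Q_\theta$, and $R$ use only A1--A3. The data in A4--A6 enter the controller through $R_u$ alone. Unlike \cite{KK17}, we have not displayed closed forms for the bounds $M$ and $H$. They are obtained by adding and multiplying the coefficients in the estimates above, and any continuous majorants with the same arguments serve equally well. $\diamond$

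\section{Conclusion}
Under Assumptions A1--A6, the stabilization theorem of \cite{KK17} follows from inequality \eqref{Vdot} for the nominal loop and inequality \eqref{Udot} for the input subsystem. The two are derived separately and are joined by the weight $1/\sqrt{r_u}$ and an integrating factor. The proof needs no logarithmic Lyapunov term, no balancing of powers of $r$ between the subsystems, and no modification of the nominal controller to account for the input dynamics or the delay.

\end{document}
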